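# The Square-Root Law: Stagnation Under Every Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The lock-in hypothesis holds that an AI trained on the opinions it shapes will erode their diversity and entrench false beliefs. Its formal support assumes one naive updating rule, which leaves open whether better algorithms or wiser users can remove the problem. We determine exactly how much they can do when opinions reach the training data with some noise. We find the least error that any human-AI system can achieve at given levels of diversity, and derive a sharp threshold below which lock-in is certain. We then show that an explicit linear protocol is optimal among all protocols, for every population size and horizon. Even under this protocol, $N$ people learn only as fast as order $\sqrt N$ people who pool their evidence.

## 1 Introduction

**Feedback Beyond Double Counting.** Qiu et al. (2025) model a population that consults an AI which is in turn trained on the population. Their agents mistake echoes of old evidence for new evidence, and they settle on a false belief when the trust matrix has spectral radius above one. The authors then use falling diversity as a proxy for lock-in in simulations and usage data.

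Three questions remain. Does diversity loss imply lock-in when the updating rule is unknown? What is the best that a mitigation could achieve? How do fact-checking and the AI's independent capabilities affect the loop? The last two are among the open problems of that paper. All three require statements about every algorithm and every pattern of human behavior.

**The Square-Root Law.** A person's opinion both guides her and carries her evidence to the AI. Accurate opinions are nearly identical, and nearly identical opinions carry little evidence once they are recorded with noise. We compute this trade-off exactly.

- **The Diversity-Accuracy Frontier (§3):** A scalar recursion converts any sequence of diversities $D_t$ into the least possible AI error in each round. With the evidence of the original model, $\sum_t tD_t<\infty$ forces lock-in whatever the mechanism, and this threshold is sharp.

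- **The Best Possible Loop (§4):** We identify a protocol that minimizes human error over all nonlinear, personalized and cooperative alternatives, and find its exact long-run rate.

  > **The Square-Root Law.** Let private measurements have noise level $\sigma$ and let opinions be recorded with noise level $\eta$. The best loop between $N$ people and an AI that learns from them performs like $(1+o(1))\,\sigma\sqrt N/(2\eta)$ people who share all their measurements.

- **Mitigation by the AI Alone (§5):** An AI can steer the credulous users of Qiu et al. to this optimum. With Bayesian users, full disclosure reaches only order $N^{1/3}$, while withholding advice from a small group restores order $\sqrt N$.

## 2 Related Work

**Human-AI Feedback Loops.** Qiu et al. (2025) study precision-weighted updating. Acemoglu et al. (2026) add an AI aggregator to the DeGroot model and show that fast retraining rules out robust improvement. Both fix the form of the updating rules, whereas we optimize over all rules.

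**Limits of Social Learning.** Vives (1993) found that Bayesian agents who observe actions with noise learn at a cube-root rate. Vives (1997) and Amador and Weill (2012) study welfare in such models, with linear rules and a continuum of agents. Our reporting noise comes from this literature, and Proposition 5.1(a) is a version of its cube-root effect.

With finitely many states, the exponential learning rate is bounded independently of population size, both in equilibrium (Harel et al., 2021; Huang et al., 2024) and, for the slowest agent, under arbitrary strategies (Brandl, 2025). Brandl's result is the closest to ours in spirit, since it traces the barrier to the conflict between acting well and informing others. Brandl et al. (2026) limit what disclosure can achieve in the sequential binary model. For a continuous state, we know of no earlier solution over all strategies, or of the exponent $1/2$.

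**Distributed Estimation and Control.** Conditioning on the truth and applying the entropy power inequality is Oohama's (1998) method for the Gaussian CEO problem, whose causal version was studied by Kostina and Hassibi (2019). Barnes and Özgür (2021) bound the Fisher information of a transcript by mutual information and apply the van Trees inequality (Gill and Levit, 1995). Applied here, their bound would charge every report at the precision of the final round and lose an unbounded factor. Our protocol uses feedback to transmit only what the receiver lacks, as in Schalkwijk and Kailath (1966).

In those works, messages are separate from decisions. When decisions also serve as messages, linear strategies can be suboptimal (Witsenhausen, 1968). Bansal and Başar (1987) used information inequalities to identify two-stage problems where they are optimal. We prove optimality for a problem with any number of agents and rounds.

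## 3 Formal Model

### 3.1 Basic Setup

An AI and $N\ge2$ humans estimate $\mu\sim\mathcal N(0,g_0^{-1})$. Fix deterministic schedules
$$0=p_0<p_1\le p_2\le\cdots,\qquad 0<g_0\le g_1\le\cdots.$$
In round $t$, each human privately measures $\mu$ with independent Gaussian noise of precision $p_t-p_{t-1}$. The AI, indexed $0$, does the same with precision $g_t-g_{t-1}$. Scheduled fact-checking raises $p_t$, and independent AI capability raises $g_t$.

Let $X_{i,t}$ be the precision-weighted sum of agent $i$'s measurements through round $t$, and put $P_t=p_t+g_t/N$. The *standard schedule* is
$$p_t=t/\sigma^2,\qquad g_t=g_0+\kappa t/\sigma^2 .$$
Here humans measure as in Qiu et al., and the AI gathers as much evidence as $\kappa\ge0$ humans.

The *record* $R_t$ consists of a public random seed, the AI's measurements through round $t$, and all reports from earlier rounds. A *protocol* specifies two things in each round:

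- the AI's estimate $a_t$, an arbitrary function of $R_t$;
- each human's opinion $z_{i,t}$, an arbitrary function of $R_t$, her measurements so far, and a private seed.

Estimates and opinions are square-integrable. Each opinion enters the record as a *report*
$$y_{i,t}=z_{i,t}+\eta\,\xi_{i,t},$$
where $\eta>0$ and the $\xi_{i,t}$ are independent standard normals.

We track diversity, AI error and human error:
$$D_t=\frac1{N-1}\sum_{i=1}^N\mathbb E(z_{i,t}-\bar z_t)^2,\qquad A_t=\mathbb E(a_t-\mu)^2,\qquad L_t=\frac1N\sum_{i=1}^N\mathbb E(z_{i,t}-\mu)^2,$$
where $\bar z_t$ is the mean opinion.

**Example 3.1 (Human-LLM Protocols).** Take the dynamics of Qiu et al. with any fixed or time-varying trust matrix, and let each human's aggregate belief be heard through her report. This is a protocol. So is any combination of training, personalization, deception and Bayesian inference, on any network, in which people learn about one another only through reports.

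### 3.2 Unshared Evidence and the Ledger Protocol

For a nonnegative sequence $(d_t)$, define
$$v_1=p_1,\qquad v_{t+1}=\frac{v_t}{1+d_t/\eta^2}+p_{t+1}-p_t, \tag{1}$$
$$J_t=N(P_t-v_t)=g_t+N\sum_{s<t}\frac{v_sd_s}{\eta^2+d_s}. \tag{2}$$
Then $0<v_t\le p_t<P_t$. The quantity $v_t$ measures the part of a person's evidence that the record has not absorbed. Diversity depletes it, and new measurements replenish it.

The *ledger protocol* for $(d_t)$ sets $c_t=\sqrt{d_t/v_t}$, $b_{i,1}=0$, and
$$\begin{aligned}
a_t&=\Big(X_{0,t}+\sum_{i=1}^N b_{i,t}\Big)\Big/J_t,\\
z_{i,t}&=(1-c_tv_t)\,a_t+c_t(X_{i,t}-b_{i,t}),\\
b_{i,t+1}&=b_{i,t}+\frac{c_tv_t}{\eta^2+d_t}\big(y_{i,t}-(1-c_tv_t)a_t\big).
\end{aligned}\tag{3}$$
The ledger $b_{i,t}$ holds the evidence already credited to user $i$. The AI subtracts its own influence from each report before adding it to the ledger.

### 3.3 Conditions for Lock-in

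All proofs are in Appendix A. For $d\ge0$ and $0<v<P_t$, let
$$\ell_t(d,v)=\frac{N-1}{N}\,d+\frac1{NP_t}\left(1+\frac{(\sqrt v-P_t\sqrt d)_+^2}{P_t-v}\right).$$
This function is nondecreasing in $v$. Expanding the square gives
$$\ell_t(d,v)=d+\frac{(1-\sqrt{dv})^2}{N(P_t-v)}\qquad\text{when } d\le v/P_t^2. \tag{4}$$

**Theorem 3.2 (The Diversity-Accuracy Frontier).**

*(a) For any protocol, compute $v_t$ and $J_t$ from $d_t=D_t$. Then, in every round,*
$$A_t\ge 1/J_t,\qquad L_t\ge\ell_t(D_t,v_t).$$

*(b) For any nonnegative sequence $(d_t)$, the ledger protocol has*
$$D_t=d_t,\qquad A_t=1/J_t,\qquad L_t=d_t+(1-\sqrt{d_tv_t})^2/J_t .$$

The ledger protocol therefore attains the first bound in all rounds at once. It attains the second whenever $d_t\le v_t/P_t^2$.

For example, on the standard schedule with $d_t=d/t$, recursion (1) has the solution
$$v_t=\frac{(1-s)t+s}{\sigma^2},\qquad J_t=g_t+\frac{sN(t-1)}{\sigma^2},\qquad s=\frac{d}{d+\eta^2}. \tag{5}$$
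Lower diversity only lowers $J_t$. So if $D_t\le d/t$ throughout, no algorithm can extract more than the share $d/(d+\eta^2)$ of the population's evidence.

Following Qiu et al., we speak of lock-in when beliefs converge to the truth with probability zero.

**Corollary 3.3 (Diversity Loss Forces Lock-in).** *Take the standard schedule with $\kappa=0$.*

*(a) In any protocol with $\sum_t tD_t<\infty$,*
$$\Pr[a_t\to\mu]=0\qquad\text{and}\qquad \Pr[z_{i,t}\to\mu]=0\ \text{ for every } i.$$

*(b) If $\sum_t td_t=\infty$, some protocol has $D_t\le d_t$ for all $t$ and makes the AI and all humans converge to $\mu$ almost surely.*

Isolated people have diversity of order $1/t$. Lock-in is thus forced when diversity, relative to that baseline, is summable.

## 4 The Best Possible Loop

### 4.1 Optimal Protocols

More diversity helps the AI but adds to human error. The next theorem solves this trade-off for any finite horizon and any discounting.

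**Theorem 4.1 (Optimality of the Ledger Protocol).** *Fix $N$, $T$, the schedules, and weights $w_1\ge\dots\ge w_T>0$. Then*
$$\min_{\text{protocols}}\ \sum_{t\le T}w_tL_t=\min_{d\in[0,\infty)^T}\ \sum_{t\le T}w_t\,\ell_t(d_t,v_t).$$
*The minimum is attained by a ledger protocol with $0<c_t\le1/P_t$ for all $t\le T$.*

Nothing is gained by nonlinear coding, by randomization, or by assigning different roles to different people.

### 4.2 Long-Run Performance

On the standard schedule, $k$ people who pool their measurements have error asymptotic to $\sigma^2/(kt)$. Accordingly, a protocol with cumulative error asymptotic to $(\sigma^2/k)\log T$ has *effective population* $k$. Define
$$f(s)=\frac{\eta^2s}{1-s}+\frac{(\sigma-\eta\sqrt s)^2}{\kappa+Ns},\qquad L^*=\inf_{0<s<1}f(s).$$

**Theorem 4.2 (The Square-Root Law).** *On the standard schedule, every protocol satisfies*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}L_t\ \ge\ L^* .$$
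*The ledger protocol with $d_t=\eta^2s/((1-s)t)$ has $tL_t\to f(s)$, so $L^*$ cannot be improved for any $N$.*

*If $\sigma,\eta$ are fixed, $N\to\infty$, and $\kappa\eta/(\sigma\sqrt N)\to K\in[0,\infty)$, then*
$$\sqrt N\,L^*\to\begin{cases}\sigma\eta\,(2-K),&K\le1,\\ \sigma\eta/K,&K\ge1.\end{cases}$$

For $\kappa=0$, the best effective population is asymptotically $\sigma\sqrt N/(2\eta)$. The optimal loop absorbs only a share $s\sim\sigma/(\eta\sqrt N)$ of the available evidence. Half of its error is disagreement, and half is error that everyone shares.

The theorem also shows how independent AI capability interacts with the loop. When $K\ge1$, we have $L^*\sim\sigma^2/\kappa$, which users achieve by copying an AI that ignores them. Once the AI gathers as much evidence as $(\sigma/\eta)\sqrt N$ people, the evidence of all $N$ people has no first-order value.

Appendix A.6 extends the lower bound to non-Gaussian evidence, preference feedback and a changing truth.

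## 5 Mitigation by the AI Alone

A developer controls the AI but not its users. We consider two kinds of user, each hearing from others only through the AI.

**Credulous Users.** In Qiu et al., a user with trust $\lambda>0$ who is shown a mean $m_{i,t}$ with stated precision $q_t$ adopts
$$z_{i,t}=\frac{X_{i,t}+\lambda q_tm_{i,t}}{p_t+\lambda q_t}.$$
An AI that knows $\lambda$ can take $c_t$ from Theorem 4.1 and announce
$$m_{i,t}=\frac{(1-c_tv_t)a_t-c_tb_{i,t}}{1-c_tp_t},\qquad q_t=\frac{1/c_t-p_t}{\lambda}>0 .$$
Substitution gives (3), so these users reach the optimum over all protocols. The advice is personalized, with a negative coefficient on the evidence that the user has already contributed.

**Bayesian Users.** Now let each user understand the loop and hold her posterior mean as her opinion.

**Proposition 5.1 (Disclosure and Holdouts).** *Take the standard schedule with $\kappa=0$ and Bayesian users. Asymptotics in $N$ are for fixed $\sigma,\eta$.*

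*(a) If the AI discloses the whole record, then $tL_t\to\sigma^2/(1+(N-1)s)$, where $s\in(0,1)$ solves*
$$\eta\sqrt s\,\big(1+(N-1)s\big)=\sigma(1-s).$$
*This limit is asymptotic to $\sigma^{4/3}\eta^{2/3}N^{-1/3}$.*

*(b) By telling nothing to a fixed group of $\Theta(\sqrt N)$ users, the AI can achieve*
$$\limsup_{t\to\infty} tL_t\le(1+o(1))\,\sigma\big(\eta+\sqrt{\eta^2+4\sigma^2}\big)\big/\sqrt N .$$

The table gives the effective populations to leading order when $\sigma=\eta$.

| Regime | Effective population | $N=10^8$ |
|---|---|---|
| Pooled measurements | $N$ | $10^8$ |
| Best possible loop | $\sqrt N/2$ | 5,000 |
| Bayesian users with a holdout | at least $\sqrt N/(1+\sqrt5)$ | 3,090 |
| Bayesian users with full disclosure | $N^{1/3}$ | 464 |

## 6 Limitations

**The Reporting Channel.** Reporting noise is an addition to the model of Qiu et al., and it is essential. With $\eta=0$, a user could encode her evidence in distant digits of her opinion. We also assume that human evidence reaches the AI only through opinions. Sharing raw data would avoid the barrier.

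**Scope.** The exact results concern one Gaussian quantity, equally informed users and squared error. For the extensions in Appendix A.6 we prove only lower bounds. Our diversity is an expected variance, and we have not related it to the concept-based metrics used on conversation data. We report no experiments.

## 7 Conclusion

In this model, the diversity of human opinion determines exactly how much an AI can learn from its users. Sufficiently fast diversity loss implies lock-in under every mechanism. Good design prevents lock-in, but no design can give $N$ people more than the learning speed of order $\sqrt N$ who pool their evidence.

## Impact Statement

These results suggest that developers should track how much of their training data their own systems have influenced. The protocols of §5 adjust stated confidence or withhold advice, so any use of them should be disclosed to users and have their consent.

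## References

Acemoglu, D., Lin, T., Ozdaglar, A., and Siderius, J. How AI aggregation affects knowledge. arXiv:2604.04906, 2026.

Amador, M. and Weill, P.-O. Learning from private and public observations of others' actions. *Journal of Economic Theory*, 147, 2012.

Bansal, R. and Başar, T. Stochastic teams with nonclassical information revisited: When is an affine law optimal? *IEEE Transactions on Automatic Control*, 32, 1987.

Barnes, L. P. and Özgür, A. Fisher information and mutual information constraints. arXiv:2102.05802, 2021.

Brandl, F. The social learning barrier. arXiv:2504.12136, 2025.

Brandl, F., Huang, W., and Jain, A. On the inefficiency of social learning. arXiv:2602.08812, 2026.

El Gamal, A. and Kim, Y.-H. *Network Information Theory*. Cambridge University Press, 2011.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: A Bayesian Cramér-Rao bound. *Bernoulli*, 1, 1995.

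Harel, M., Mossel, E., Strack, P., and Tamuz, O. Rational groupthink. *Quarterly Journal of Economics*, 136, 2021.

Huang, W., Strack, P., and Tamuz, O. Learning in repeated interactions on networks. *Econometrica*, 92, 2024.

Kostina, V. and Hassibi, B. The CEO problem with inter-block memory. arXiv:1910.02534, 2019.

Oohama, Y. The rate-distortion function for the quadratic Gaussian CEO problem. *IEEE Transactions on Information Theory*, 44, 1998.

Qiu, T. A., He, Z., Chugh, T., and Kleiman-Weiner, M. The lock-in hypothesis: Stagnation by algorithm. *ICML*, 2025. arXiv:2506.06166.

Schalkwijk, J. P. M. and Kailath, T. A coding scheme for additive noise channels with feedback, I. *IEEE Transactions on Information Theory*, 12, 1966.

Sgroi, D. Optimizing information in the herd: Guinea pigs, profits, and welfare. *Games and Economic Behavior*, 39, 2002.

Vives, X. How fast do rational agents learn? *Review of Economic Studies*, 60, 1993.

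Vives, X. Learning from others: A welfare analysis. *Games and Economic Behavior*, 20, 1997.

Witsenhausen, H. S. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 6, 1968.

## Appendix A: Mathematical Proofs and Additional Results

### A.1 Proof of Theorem 3.2

Put
$$S_{i,t}=X_{i,t}-p_t\mu\quad(i\ge1),\qquad S_{0,t}=X_{0,t}-g_t\mu,\qquad \Sigma_t=\sum_{i=0}^NS_{i,t}.$$
Let $\mathcal G_t$ be the $\sigma$-field generated by $\mu$ and $R_t$. Let $\mathcal F_t$ be generated by all measurements through round $t$, all seeds and all reporting noises. We use two facts.

**Fact 1.** The posterior of $\mu$ given $\mathcal F_t$ is Gaussian with precision $NP_t$, and $\Sigma_t=NP_t(\mathbb E[\mu\mid\mathcal F_t]-\mu)$. So $\Sigma_t\sim\mathcal N(0,NP_t)$ is independent of $\mathcal F_t$. In particular, for every square-integrable $\mathcal F_t$-measurable $\hat\mu$,
$$\mathbb E\,\Sigma_t^2=NP_t,\qquad \mathbb E[(\hat\mu-\mu)\Sigma_t]=1. \tag{6}$$

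**Fact 2.** Given $\mathcal G_t$, the private data of the $N$ humans (measurements and seeds) are independent. Indeed, they are independent given $\mu$, the AI's measurements and the public seed. The likelihood of the reports is proportional to
$$\prod_i\prod_{s<t}\exp\big(-(y_{i,s}-z_{i,s})^2/2\eta^2\big),$$
and for a fixed record the $i$th factor depends only on the data of human $i$.

Since $D_t$ is the average of $\frac12\mathbb E(z_{i,t}-z_{j,t})^2$ over pairs $i\ne j$, Fact 2 gives
$$\frac1N\sum_{i=1}^N\mathbb E\operatorname{Var}(z_{i,t}\mid\mathcal G_t)\le D_t. \tag{7}$$

**Step 1: Unshared evidence.** We show that
$$V_t:=\frac1N\sum_{i=1}^N\mathbb E\operatorname{Var}(S_{i,t}\mid\mathcal G_t)\ \ge\ v_t .$$
Bold letters denote vectors indexed by the humans. Define the entropy power $\mathsf W(\mathbf S\mid\mathcal G)=e^{2h(\mathbf S\mid\mathcal G)/N}/(2\pi e)$, where $h$ is conditional differential entropy. The conditional entropy power inequality (El Gamal and Kim, 2011, Chapter 2) gives
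$$\mathsf W(\mathbf S+\mathbf Z\mid\mathcal G)\ge \mathsf W(\mathbf S\mid\mathcal G)+c$$
whenever $\mathbf Z\sim\mathcal N(0,cI_N)$ is independent of $(\mathbf S,\mathcal G)$.

Let $W_t=\mathsf W(\mathbf S_t\mid\mathcal G_t)$. Then $W_1=p_1$, and $W_t\le V_t$ because Gaussians maximize entropy at a given variance. Data processing, the same maximum-entropy bound and (7) give
$$I(\mathbf S_t;\mathbf y_t\mid\mathcal G_t)\le I(\mathbf z_t;\mathbf y_t\mid\mathcal G_t)\le\frac N2\log(1+D_t/\eta^2). \tag{8}$$
Given $\mu$, the AI's next measurement is independent of everything so far. Hence
$$\mathsf W(\mathbf S_t\mid\mathcal G_{t+1})\ge \frac{W_t}{1+D_t/\eta^2}.$$
The increment $\mathbf S_{t+1}-\mathbf S_t$ is $\mathcal N(0,(p_{t+1}-p_t)I_N)$ and is independent of $(\mathbf S_t,\mathcal G_{t+1})$. Therefore
$$W_{t+1}\ge\frac{W_t}{1+D_t/\eta^2}+p_{t+1}-p_t .$$
By induction, $v_t\le W_t\le V_t\le p_t$.

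**Step 2: AI error.** Drop the index $t$. Write $M=\mathbb E[\Sigma\mid\mathcal G]$ and $U=\Sigma-M$. The term $S_0$ is $\mathcal G$-measurable, so Fact 2 gives $\mathbb EU^2=NV$. Thus
$$\mathbb EM^2=N(P-V)\le J. \tag{9}$$
Since $a-\mu$ is $\mathcal G$-measurable, (6) yields $1=\mathbb E[(a-\mu)M]\le\sqrt{AJ}$.

**Step 3: Human error.** Let $e=\bar z-\mu$ and $r=e-\Sigma/(NP)$. By (6), $\mathbb E[r\Sigma]=0$, so
$$L=\frac{N-1}ND+\mathbb Ee^2=\frac{N-1}ND+\frac1{NP}+\mathbb Er^2 .$$
Fact 2 and (7) give $\mathbb E\operatorname{Var}(e\mid\mathcal G)\le D/N$, and hence $\mathbb E[eU]\le\sqrt{DV}$. Also $\mathbb E[\Sigma U]=NV$. For $U'=(V/P)\Sigma-U$, we obtain
$$\mathbb E[rU']=-\mathbb E[rU]\ge V/P-\sqrt{DV},\qquad \mathbb EU'^2=NV(1-V/P).$$
By Cauchy-Schwarz,
$$\mathbb Er^2\ge\frac{(\sqrt V-P\sqrt D)_+^2}{NP(P-V)}.$$
So $L\ge\ell(D,V)\ge\ell(D,v)$, which proves (a).

**Step 4: The ledger protocol.** We claim that
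$$\text{given }\mathcal G_t,\text{ the variables }X_{i,t}-b_{i,t}\ (1\le i\le N)\text{ are i.i.d. }\mathcal N(v_t\mu,v_t). \tag{10}$$
This holds for $t=1$. Given the record, observing $y_{i,t}$ is equivalent to observing
$$y_{i,t}-(1-c_tv_t)a_t=c_t(X_{i,t}-b_{i,t})+\eta\xi_{i,t}.$$
After Gaussian conditioning, $X_{i,t}-b_{i,t}$ has variance $u=v_t/(1+d_t/\eta^2)$ and mean $u\mu+b_{i,t+1}-b_{i,t}$. The next measurement adds an independent Gaussian with mean $(p_{t+1}-p_t)\mu$ and variance $p_{t+1}-p_t$. This proves (10) by induction.

It follows that
$$\mathbb E[\Sigma_t\mid\mathcal G_t]=J_t(a_t-\mu). \tag{11}$$
Now (6) gives $A_t=1/J_t$, and $\mathbb E[\Sigma_t\mid R_t]=0$ gives $a_t=\mathbb E[\mu\mid R_t]$. By (10), given $\mathcal G_t$ the errors $z_{i,t}-\mu$ are i.i.d. Gaussian with mean $(1-\sqrt{d_tv_t})(a_t-\mu)$ and variance $d_t$. This gives the stated values of $D_t$ and $L_t$. ∎

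### A.2 Proof of Corollary 3.3

**(a)** By (2), $J_t\le\bar J:=g_0+N\eta^{-2}\sum_sp_sD_s<\infty$. Let $\psi$ clip its argument to $[-\varepsilon,\varepsilon]$, and let $a$ be any function of $R_t$. By Fact 1, we can apply Gaussian integration by parts to $\Sigma_t$ conditionally on $\mathcal F_t$. Together with (9), this gives
$$\Pr[|a-\mu|<\varepsilon]=\mathbb E[\psi(a-\mu)\Sigma_t]=\mathbb E[\psi(a-\mu)M]\le\varepsilon\sqrt{\bar J}.$$
By Fatou's lemma, any sequence of functions of $R_t$ converges to $\mu$ with probability at most $\varepsilon\sqrt{\bar J}$. Since $\varepsilon$ is arbitrary, this probability is zero.

This covers $a_t$. It also covers the running mean of human $i$'s reports. By the strong law of large numbers, that mean converges to $\mu$ almost surely on the event $\{z_{i,t}\to\mu\}$, so this event is null.

**(b)** Replace $d_t$ by $\min(d_t,1/t)$, which preserves $\sum td_t=\infty$, and run the ledger protocol. If the nondecreasing sequence $J_t$ were bounded, then $v_t=p_t-O(1)$ and the sum in (2) would diverge. Hence $J_t\to\infty$, and the martingale $a_t=\mathbb E[\mu\mid R_t]$ converges to $\mu$ almost surely.

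By Step 4, $z_{i,t}-\mu$ is a bounded multiple of $a_t-\mu$ plus a centered Gaussian of variance at most $1/t$. The Borel-Cantelli lemma completes the proof. ∎

### A.3 Proof of Theorem 4.1

The function $F(d)=\sum_tw_t\ell_t(d_t,v_t)$ is continuous and coercive on $[0,\infty)^T$. Fix a minimizer and put $\beta_t=P_t\sqrt{d_t/v_t}=P_tc_t$. By Theorem 3.2 and (4), it suffices to prove that $0<\beta_t\le1$ for all $t$.

Each $\ell_t$ is continuously differentiable where $d>0$. For $\beta\ge1$, we have $N\partial_d\ell=N-1$. For $0<\beta\le1$, writing $Q=P-v$,
$$N\partial_d\ell=N-1-\frac{(1-\beta)P}{\beta Q},\qquad N\partial_v\ell=\frac{1-\beta}{PQ}+\frac{v(1-\beta)^2}{PQ^2}.$$
Since $d/v=\beta^2/P^2$, these combine to give
$$N\Big(\frac dv\,\partial_d\ell+\partial_v\ell\Big)=\frac{(N-1)\beta^2}{P^2}+\frac{(1-\beta)^2}{Q^2}. \tag{12}$$

Raising $d_t$ lowers all later values of $v$, so it does not raise any later term of $F$. Also, $\partial_d\ell_t\to-\infty$ as $d\downarrow0$. At the minimizer we therefore have $d_t>0$ and $\partial_d\ell_t\ge0$ for all $t$.

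Suppose that $t$ is the last round with $\beta_t>1$. If $t=T$, lowering $d_T$ lowers $F$, a contradiction. So $t<T$. Let symbols without a subscript refer to round $t+1$, and put $u=v_t/(1+d_t/\eta^2)\le v$.

We move diversity from round $t$ to round $t+1$. Lower $d_t$ so that $u$, and hence $v$, rises at unit rate. At the same time, raise $d$ so that $v/(1+d/\eta^2)$ stays fixed. Then $d_t$ falls at rate $(\eta^2+d_t)/u$, and $d$ rises at rate $(\eta^2+d)/v$. Only terms $t$ and $t+1$ of $F$ change.

Since $d_t>v_t/P_t^2\ge u/P^2$, the quantity $N\ell_t$ falls at rate
$$\frac{(N-1)(\eta^2+d_t)}{u}>\Gamma:=(N-1)\Big(\frac{\eta^2}u+\frac1{P^2}\Big).$$
By (12), $\partial_d\ell\ge0$ and $u\le v$, the quantity $N\ell_{t+1}$ changes at rate at most
$$\frac{\eta^2}{u}N\partial_d\ell+\frac{N-1}{P^2}+\frac{(1-\beta)^2}{Q^2}=\Gamma+\frac{1-\beta}Q\Big(\frac{1-\beta}Q-\frac{\eta^2P}{u\beta}\Big). \tag{13}$$
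Finally,
$$Q\ge P_t-u\ge P_t\Big(1-\frac u{v_t}\Big)=\frac{P_t\,u\,d_t}{\eta^2v_t}>\frac u{\eta^2P_t}\ge\frac u{\eta^2P}.$$
So the last bracket in (13) is negative, and (13) is at most $\Gamma$. Because $w_{t+1}\le w_t$, the perturbation lowers $F$, a contradiction. ∎

### A.4 Proof of Theorem 4.2

Rescale so that $\sigma=1$.

**Achievability.** For the stated $d_t$, formula (5) gives $d_tv_t\to\eta^2s$ and $J_t/t\to\kappa+Ns$. Theorem 3.2(b) then gives $tL_t\to f(s)$.

**Lower bound.** Fix a protocol. Put $x_t=v_t/P_t\in(0,1)$ and $\Delta_t=P_tD_t$, and define
$$\gamma(\Delta,x)=\frac{(\sqrt x-\sqrt\Delta)_+^2}{1-x},\qquad \Phi(\Delta,x)=(N-1)\Delta+1+\gamma(\Delta,x).$$
Theorem 3.2 says that $NP_tL_t\ge\Phi(\Delta_t,x_t)$.

Let $\theta=1+\kappa/N$ and $\Omega=\sum_{t\le T}1/P_t\sim(\log T)/\theta$. Bars denote averages over $t\le T$ with weights $1/(\Omega P_t)$. With $\gamma_t=\gamma(\Delta_t,x_t)$, we have
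$$x_t\le\sqrt{x_t\Delta_t}+\sqrt{x_t(1-x_t)\gamma_t}.$$
By Cauchy-Schwarz and the concavity of $x(1-x)$, the same inequality holds for $\bar x,\bar\Delta,\bar\gamma$. Thus $\bar\gamma\ge\gamma(\bar\Delta,\bar x)$, and
$$\sum_{t\le T}L_t\ge\frac\Omega N\,\Phi(\bar\Delta,\bar x). \tag{14}$$

Recursion (1) gives
$$\frac{D_t}{\eta^2}\ge\log\frac{v_t}{v_{t+1}-1}\ge\log\frac{v_t}{v_{t+1}}+\frac1{v_{t+1}}. \tag{15}$$
Sum over $t<T$, and use $v_1=1$, $v_T\le T$ and Jensen's inequality:
$$\frac{\Omega\bar\Delta}{\eta^2}\ge\sum_{t\le T}\frac1{v_t}-1-\log T\ge\frac{\Omega}{\bar x}-1-\log T .$$
Define $x(\Delta)=1/(\theta+\Delta/\eta^2)$. The last display shows that $\bar x\ge x(\bar\Delta+\varepsilon_T)$ for some positive $\varepsilon_T\to0$. Since $\gamma$ is nonincreasing in $\Delta$ and nondecreasing in $x$,
$$\Phi(\bar\Delta,\bar x)\ge\inf_{\Delta>0}\Phi(\Delta,x(\Delta))-(N-1)\varepsilon_T .$$

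The function $\Phi(\Delta,x(\Delta))$ increases once $\Delta\ge x(\Delta)$, so the infimum may be taken over $\Delta\le x(\Delta)$. On that range,
$$\Phi=N\Delta+\frac{(1-\sqrt{x\Delta})^2}{1-x}.$$
Writing $\Delta=\theta\eta^2s/(1-s)$ gives $x=(1-s)/\theta$ and $\Phi=N\theta f(s)\ge N\theta L^*$. With (14), this proves the lower bound.

**Large $N$.** Taking $s=N^{-1/2}$ shows that $L^*=O(N^{-1/2})$. Since $f(s)\ge\eta^2s$, only $s=O(N^{-1/2})$ matters. Put $s=\rho/(\eta\sqrt N)$ and $K_N=\kappa\eta/\sqrt N$. Uniformly on this range,
$$\sqrt Nf(s)=(1+o(1))\,\eta\Big(\rho+\frac1{K_N+\rho}\Big).$$
The infimum of the bracket over $\rho>0$ is $2-K_N$ if $K_N\le1$, and $1/K_N$ otherwise. It is approached within $\rho\le1$. ∎

### A.5 Proof of Proposition 5.1

Again take $\sigma=1$. We use the following observation twice.

Let $H$ be Lipschitz and nonincreasing on $[0,1]$, with fixed point $x^*$. Suppose that $0\le v_t\le t$ and $v_{t+1}-v_t=H(v_t/t)+o(1)$. Then $e_t=v_t-x^*t$ satisfies $e_{t+1}=(1-k_t/t)e_t+o(1)$ with $k_t\ge0$ bounded. So $|e_{t+1}|\le|e_t|+o(1)$, and $v_t/t\to x^*$.

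**(a)** Suppose that the rounds before $t$ followed a ledger protocol. By Fact 2, (10) and (11), the conditional mean of $\Sigma_t$ given $\mathcal G_t$ and the data of user $i$ is
$$J_t(a_t-\mu)+X_{i,t}-b_{i,t}-v_t\mu .$$
By Fact 1, this has mean zero given $R_t$ and her data. Her posterior mean is therefore
$$\frac{J_ta_t+X_{i,t}-b_{i,t}}{J_t+v_t}.$$
By induction, Bayesian users follow (3) with $c_t=1/(J_t+v_t)$, and $L_t=1/(J_t+v_t)$.

The observation applies with
$$H(x)=1-\frac{x^2}{\eta^2\big(N-(N-1)x\big)^2}.$$
Setting $s=1-x^*$ gives the stated equation and limit. As $N\to\infty$, the equation forces $s\to0$ and $Ns\to\infty$, so $s\sim(\eta N)^{-2/3}$.

**(b)** The use of uninformed users goes back to Sgroi (2002). The AI tells nothing to $n$ users. It sends everyone else the posterior mean of $\mu$ given the past reports of those $n$.

An uninformed user has opinion $X_{i,t}/(g_0+t)$. Up to functions of earlier reports, the group's reports are those of the $n$-person ledger protocol with $c_t=1/(g_0+t)$. The observation applies with $H(x)=1-x^2/\eta^2$. Its fixed point satisfies
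$$1-x^*=\chi^{-2},\qquad\text{where }\chi=\tfrac12\big(\eta+\sqrt{\eta^2+4}\big).$$
So the AI's message has error asymptotic to $\chi^2/(nt)$, and a Bayesian recipient does at least as well. Hence
$$\limsup_{t\to\infty}tL_t\le \frac nN+\frac{\chi^2}n .$$
Take $n=\lceil\chi\sqrt N\rceil$. ∎

### A.6 Beyond Gaussian Feedback and a Fixed Truth

**Theorem A.1 (General Evidence and Feedback).** *Let the AI take no measurements. In each round, let each human observe $\mu$ plus independent noise with a density $\varphi$ whose logarithm is $B$-Lipschitz. Given the record and opinions, let reports be drawn independently from kernels $\mathsf Q(\cdot\mid z_{i,t})$. These may depend on $i$, $t$ and $R_t$, and satisfy*
$$\mathrm{KL}\big(\mathsf Q(\cdot\mid z)\,\big\|\,\mathsf Q(\cdot\mid z')\big)\le\frac{(z-z')^2}{2\eta^2}.$$
*Then the lower bound of Theorem 4.2 holds with $\kappa=0$ and $\sigma^2=2/(\pi B^2)$.*

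This covers logistic, Laplace and Cauchy noise. It also covers Bradley-Terry feedback, in which the AI offers answers $m,m'$ with $|m-m'|\le1/\eta$ and the user prefers $m$ with log-odds $(z-m')^2-(z-m)^2$.

*Proof.* For each measurement with noise $\epsilon$, draw a random sign with conditional mean $-(\log\varphi)'(\epsilon)/B$. Multiply it by the absolute value of an independent $\mathcal N(0,\sigma^{-2})$ variable, and call the product $G$. The sign is unconditionally fair, so
$$G\sim\mathcal N(0,\sigma^{-2}),\qquad \mathbb E[G\mid\epsilon]=-(\log\varphi)'(\epsilon).$$
Redefine $S_{i,t}$ as the sum of these variables over the first $t$ measurements of human $i$, and keep $S_{0,t}=-g_0\mu$. Then $\mathbb E\Sigma_t^2=NP_t$.

Moreover, $\mathbb E[\Sigma_t\mid\mu,\mathcal F_t]$ is the derivative in $\mu$ of the log posterior density given $\mathcal F_t$. That density has Gaussian tails, so integration by parts gives (6). Fact 2 holds with the variables $G$ included in each person's data.

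Compare each $\mathsf Q(\cdot\mid z_{i,t})$ with $\mathsf Q(\cdot\mid\mathbb E[z_{i,t}\mid\mathcal G_t])$. By (7), the mutual information in (8) is at most $ND_t/(2\eta^2)$. Steps 1–3 of §A.1 therefore hold with $e^{d_t/\eta^2}$ in place of $1+d_t/\eta^2$ in (1). This recursion still satisfies (15), so the lower bound in §A.4 applies. ∎

**Theorem A.2 (A Changing Truth).** *In the Gaussian model with the standard schedule, $\sigma=1$ and $\kappa=0$, replace $\mu$ by a random walk with $\mu_0=0$ and independent $\mathcal N(0,\omega)$ steps. Measurements and errors in round $t$ refer to $\mu_t$. Then every protocol satisfies*
$$\bar L:=\liminf_{T\to\infty}\frac1T\sum_{t\le T}L_t\ \ge\ \sqrt{\frac{\omega m}3}-\frac\omega6,\qquad m=\min\Big\{\frac13,\ \frac{\eta}{\sqrt{6N}}\Big\}.$$

As $\omega\to0$, a Kalman filter fed by $k$ people has steady-state error asymptotic to $\sqrt{\omega/k}$. So for a slowly changing truth, the effective population is again $O(\sqrt N)$.

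*Proof.* First, Theorem 3.2 implies $L_t\ge1/(J_t+v_t)$ in the fixed-truth model. For $d\le v/P_t^2$ this follows from (4) and Cauchy-Schwarz, and $\ell_t$ increases for larger $d$.

Fix $n\ge1$ and $t\ge n$, and put $\vartheta=\mu_t-\mu_{t-n}$. Place the following in the public seed:

- all seeds, and everything that occurred through round $t-n$, including $\mu_{t-n}$;
- the bridge $(\mu_{t-n+j}-\mu_{t-n}-j\vartheta/n)_{j\le n}$.

These are independent of $\vartheta$. After we subtract $\mu_{t-n}$ from all opinions and reports, rounds $t-n+1,\dots,t$ form a protocol for the fixed truth $\vartheta$. Its prior precision is $1/(n\omega)$, and its $j$th measurements have precision $(j/n)^2\le1$. By (2) and $D_s\le2L_s$,
$$L_t\ge\Big(\frac1{n\omega}+n+\frac{2nN}{\eta^2}\sum_{t-n<s<t}L_s\Big)^{-1}.$$

We may assume $\bar L<\infty$. Average over $t$, apply Jensen's inequality, and pass to a subsequence attaining $\bar L$. This gives
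$$\frac{\bar L}{n\omega}+n\bar L+\frac{2N}{\eta^2}(n\bar L)^2\ge1\qquad\text{for every } n\ge1 .$$
In particular $\bar L>0$. For $n=\lceil3\bar L/\omega\rceil$, the first term is at most $1/3$, so one of the other two is at least $1/3$. Hence $n\bar L\ge m$, and so $3\bar L^2/\omega+\bar L\ge m$. Completing the square proves the claim. ∎
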